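# The Price of Origin Gating in Evacuations with Free Exit Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

An evacuation authority can tell households when to leave, but rarely which way to go. We determine what this costs in a Generalized Bathtub Model with $k$ capacity-limited exits. Each trip passes one exit queue, and drivers choose exits in dynamic equilibrium. The benchmark is the best plan that controls both departures and exits. For the $\ell_p$ norm of evacuation times with risk weights in $[1,R]$, the worst-case loss of the best gating policy is a factor $\Theta(\sqrt{\min\{k,\,p+\ln R\}})$. The loss is thus constant for unweighted total delay and of order $\sqrt k$ for clearance time. If the benchmark clears by time $T$ with free-flow trip times at most $D\le T$, a single-switch policy clears by time $2T+O(\sqrt{kDT})$. No gating policy improves the factor 2 or the order of the second term in the worst case. With straight-line distances in the plane, the loss is constant for all these objectives, and in a uniformly populated convex zone the single switch clears by time $2T+O(D)$. All upper bounds carry a factor that depends only on the speed–density relationship and equals 1 for triangular and trapezoidal fundamental diagrams.

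*Keywords*: Evacuation, Origin Gating, Generalized Bathtub Model, Dynamic Equilibrium, Price of Anarchy

## 1. Introduction

Staged departure orders are among the few measures available at the start of a large evacuation. They need no roadside equipment and no cooperation from drivers who are already moving. For the same reason, they leave the choice of route to the drivers.

Reservoir models describe urban traffic through a relationship between accumulation and speed [2]. The Generalized Bathtub Model [3] adds the distribution of remaining trip distances. Hammerl, Jin, Seshadri, Rasmussen and Nielsen [1] use it to study origin gating with a risk-weighted delay objective. They argue for a single-switch policy when trip lengths have a non-decreasing hazard rate, and they connect that condition to convex evacuation zones.

Their case study of Amager Island raises a further question. Trip lengths are measured to the nearest bridge, while the bridge capacities are added together. In general, the combined capacity is used only if some drivers take a more distant bridge. They will do so only when the nearer one has a queue, and queues add to the accumulation that gating is meant to limit. Can control of departure times alone come close to the best possible evacuation?

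The closest results concern selfish routing through point queues [4, 5]. With one origin and one destination, the ratio of equilibrium to optimal clearance time is at most $e/(e-1)$ if the planner may reduce link capacities [6] or the inflow rate [7]. Multi-terminal equilibria are constructed in [8]. Efficiency bounds that grow with the size of the instance are known for myopic drivers [9] and for an evacuation game among origins [10]. A bathtub with one restricted exit is studied in [11]. We know of no earlier matching bounds for gating with many origins, with or without reservoir congestion.

We make four contributions for a single reservoir in which every trip passes one exit queue. First, we prove a comparison principle for equilibrium exit choice. Second, we show that a constant release rate with a single switch avoids hypercongestion and has the best possible worst-case order of clearance time, with no hazard-rate assumption. Third, we determine the worst-case loss of gating for every risk-weighted $\ell_p$ objective, up to factors that depend only on the speed–density relationship. Finally, we show that planar geometry removes the dependence on the number of exits.

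Several ideas come from other work. The comparison principle adapts arguments from stable matching [12], and the existence proof resembles simultaneous eating [13]. Steady-state queues are obtained from linear programming duality as in [14]. Geometrically shrinking resources are familiar from lower bounds in load balancing [15], and doubling rounds from scheduling [16].

Section 2 sets up the model. Section 3 proves the results. Section 4 applies them to Amager, and Section 5 concludes.

## 2. Modeling Framework

Vehicles form a continuum with finite measure $\mu$ and total mass $M$. Vehicles with identical data may be split and treated differently. Exit $j\in\{1,\dots,k\}$ has capacity $c_j>0$. Vehicle $a$ needs free-flow time $d_j(a)\ge0$ to reach it. These times are bounded but otherwise arbitrary, so one-way roads are allowed.

Let $\delta(t)$ be the mass that has been released and has not yet left, including vehicles queued at exits. Moving vehicles travel at speed $V(\delta(t))$. The function $V\ge0$ is continuous and non-increasing, $V(0)=v_f>0$, and the network fundamental diagram (NFD) $\rho V(\rho)$ attains a maximum $q_{\max}$. Put

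$$\rho_0=\frac{q_{\max}}{v_f},\qquad \kappa=\frac{v_f}{V(\rho_0)}.$$

Since $\rho_0$ does not exceed the critical density, $\kappa$ is finite. It equals $1$ for the triangular and trapezoidal NFDs of [1], and $4/3$ for a linear speed–density relationship.

Progress is measured by the network *odometer*

$$z(t)=\int_0^t \frac{V(\delta(t'))}{v_f}\,dt'\le t .$$

A *gating policy* gives each vehicle a release reading $s(a)\ge0$. Any rule for release times induces such readings. Vehicle $a$ would reach exit $j$ at the reading $\alpha_j(a)=s(a)+d_j(a)$.

Exits serve vehicles in order of arrival, and each driver takes an exit that lets them leave earliest. Formally, an *equilibrium* consists of exits $j(a)$, exit times $\theta(a)$ and non-decreasing functions $L_j(t)\le z(t)$ such that:

- **(E1)** $\alpha_{j(a)}(a)\le L_{j(a)}(\theta(a))$.
- **(E2)** $\alpha_j(a)\ge L_j(t)$ for all $j$ and all $t<\theta(a)$.
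- **(E3)** Exit $j$ discharges at rate at most $c_j$, and at rate exactly $c_j$ when $L_j(t)<z(t)$.

Here $L_j(t)$ is the arrival reading at the head of queue $j$, and equals $z(t)$ when there is no queue. Condition (E2) says that no remaining vehicle could already have left by another exit. With unlimited capacities, everyone takes the nearest exit and we recover the model of [3].

Statements about vehicles hold almost everywhere. Statements about the vehicles discharged at time $t$ hold for almost every $t$, so we may ignore the jumps of any monotone function.

A *coordinated plan* prescribes release times and exits $i(a)$. It obeys the same speeds and capacities but need not be an equilibrium. Its exit times are denoted by $\theta^*(a)$. Call a population *$(T,D)$-feasible*, where $0<D\le T$, if it has an assignment $i(a)$ with

$$d_{i(a)}(a)\le D,\qquad \mu\{i(a)=i\}\le c_iT,\qquad \int d_{i(a)}(a)\,d\mu\le\rho_0T. \tag{1}$$

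The vehicles that a plan evacuates by time $T$, on trips of free-flow time at most $D$, satisfy (1). The last inequality holds because the total distance driven per unit time is at most $q_{\max}$. Subsets of a feasible population are feasible.

Given risk weights $w(a)\in[1,R]$, the objective is

$$J(\theta)=\Big(\int w\,\theta^p\,d\mu\Big)^{1/p},\qquad 1\le p\le\infty .$$

The case $p=1$ is risk-weighted total delay. The case $p=\infty$ is understood as the clearance time.

## 3. Solution Strategy

### 3.1 Existence and a Comparison Principle

Call a gating policy *diffuse* if $s$ is bounded and $s,\alpha_1,\dots,\alpha_k$ have atomless distributions. We also use the auxiliary *free-flow system*, in which $V\equiv v_f$.

While the speed is positive, we may use the odometer as the time variable. Exit $j$ then has capacity $c_jv_f/V(\delta)\ge c_j$. We write $\zeta(a)=z(\theta(a))$ for the exit reading.

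**Proposition 1 (Existence).** *If the policy is diffuse and $V(M)>0$, an equilibrium exists.*

*Proof.* Work in odometer time with step $\eta$. At each reading $z\in\eta\mathbb N$, let the exits act in turn. Exit $j$ removes remaining vehicles with $\alpha_j\le z$ in increasing order of $\alpha_j$, up to mass $\eta c_jv_f/V(\delta^\eta(z-))$. After its turn, let $L_j^\eta(z)$ be the smaller of $z$ and the essential infimum of $\alpha_j$ over the remaining vehicles. Extend $L_j^\eta$ as a non-decreasing step function.

All vehicles leave by a reading that is bounded as $\eta\to0$. Along a subsequence, the joint laws of $(s,d_1,\dots,d_k,j,\zeta)$ therefore converge weakly. By Helly's theorem, we may also assume that $L_j^\eta\to L_j$ at continuity points, with $L_j$ right-continuous.

The limiting discharge rates are bounded. Hence $\zeta$ is atomless and $\delta^\eta\to\delta$ uniformly, which gives the capacity bound in (E3). If $L_j(z)<z$ at a continuity point, exit $j$ removes its full quota near $z$ for all small $\eta$. This gives the equality in (E3).

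For a continuity point $z$ and $\epsilon>0$, the relatively open sets

$$\{j(a)=j,\ \zeta<z,\ \alpha_j>L_j(z)+\epsilon\},\qquad \{\zeta>z,\ \alpha_j<L_j(z)-\epsilon\}$$

are null for small $\eta$, hence null in the limit. This gives (E1) and (E2). ∎

An *orderly schedule* is a triple $(\bar j,\bar\theta,\bar L)$ with finite exit times that meets the equilibrium conditions for $z(t)=t$, except that exits may run below capacity. Every free-flow equilibrium of a diffuse policy is orderly.

**Proposition 2 (Comparison).** *Fix a diffuse policy and an orderly schedule for it. Release any subset of the vehicles at their readings $s$.*

*(a) In every equilibrium, as long as the speed stays positive, each released vehicle has left by the reading $\bar\theta(a)$. This also holds in the free-flow system.*

*(b) Suppose that $\mu\{s\le t<\bar\theta\}\le\rho_0$ for all $t$. Then an equilibrium exists, and every equilibrium satisfies $\delta\le\rho_0$, $\zeta\le\bar\theta$ and $\theta\le\kappa\bar\theta$.*

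*Proof.* (a) Work in odometer time, on an initial interval where the speed is positive. Let $B$ be the set of released vehicles that have not left by the reading $\bar\theta$, and let $E_j=\{z:L_j(z)<\bar L_j(z)\}$.

Take $a\in B$, $j=\bar j(a)$ and $z=\bar\theta(a)$. Then $L_j(z)\le\alpha_j(a)\le\bar L_j(z)$. If $z\notin E_j$, then (E2) forces $L_j$ to equal $\alpha_j(a)$ on an interval to the right of $z$. There are only countably many such values and $\alpha_j$ is atomless, so these vehicles form a null set. Consequently

$$\mu(B\cap\{\bar\theta\le y\})\le\sum_jc_j\,|E_j\cap[0,y]|.$$

For $z\in E_j$ we have $L_j(z)<z$, so exit $j$ discharges at rate at least $c_j$. A vehicle $b$ that it discharges at $z$ has $\alpha_j(b)<\bar L_j(z)$. Outside the jumps of $\bar L_j$, condition (E2) for the orderly schedule gives $\bar\theta(b)<z$, so $b\in B$. Thus

$$\sum_jc_j\,|E_j\cap[0,y]|\le\mu(B\cap\{\zeta\le y\}).$$

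Since $B\cap\{\zeta\le y\}\subseteq B\cap\{\bar\theta\le y\}$, the set of released vehicles with $\bar\theta\le y<\zeta$ is null. Taking the union over rational $y$ proves (a).

(b) By (a), $\delta\le\rho_0$ until the speed first vanishes. Since $\delta$ is continuous and $V(\rho_0)>0$, it never does. Hence $z'\ge1/\kappa$ and $\theta\le\kappa\zeta\le\kappa\bar\theta$. For existence, apply Proposition 1 to $\max\{V,V(\rho_0)\}$. The same argument shows that $\delta\le\rho_0$ in that equilibrium, where the two speed functions agree. ∎

### 3.2 Single-Switch Gating

In *single-switch gating* with switch at $S$, the reading $s$ is uniform on $[0,S]$ and independent of all vehicle data. Every origin thus releases at a constant rate, proportional to its population, and stops at $S$.

**Proposition 3 (Single-switch guarantee).** *Let the population be $(T,D)$-feasible, and let $S=KT$ with $K\ge2$. An equilibrium exists. In every equilibrium $\delta\le\rho_0$, and:*

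*(a) for $\Delta\ge0$, the fraction remaining at time $\kappa(KT+3D+\Delta)$ is at most $25\exp(-K\Delta/(15D))$;*

*(b) all vehicles have left by time $\kappa(KT+5D+60kD/K)$.*

*In the free-flow system, (a) and (b) hold with $\kappa=1$.*

Taking $K=\max\{2,\sqrt{60kD/T}\}$ in (b) gives the clearance time

$$\kappa\big(2T+21\sqrt{kDT}\big). \tag{2}$$

Likewise, by (a), a suitable $K$ evacuates all but a fraction $\varepsilon\in(0,1)$ by time $\kappa\big(2T+10\sqrt{DT\ln(25/\varepsilon)}\big)$, whatever the number of exits.

The proof uses three lemmas. The first controls the accumulation, including the queues.

**Lemma 1 (Steady queues).** *For any $K>1$, there are $q_j\ge0$ such that $\bar\theta=s+\pi$, with $\pi(a)=\min_j(d_j(a)+q_j)$, are the exit times of an orderly schedule. Some $q_j$ is zero, and*

$$\mu\{s\le t<\bar\theta\}\le P:=\frac1S\int\pi\,d\mu\le\frac{\rho_0}{K-1}.$$

*Proof.* For every $q\ge0$, the assignment in (1) gives

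$$P\le\frac{\rho_0}{K}+\frac1K\sum_jc_jq_j. \tag{3}$$

The convex function $\sum_jc_jq_j-P$ therefore has a minimizer on $q\ge0$. Its optimality conditions give an assignment $\bar j(a)$ to exits attaining $\pi(a)$, with loads $\mu\{\bar j=j\}/S\le c_j$ and equality when $q_j>0$. The total load is below $\sum_jc_j$, so some $q_j$ is zero. Moreover $\sum_jc_jq_j\le P$, and (3) yields $P\le\rho_0/(K-1)$.

Choose this assignment independently of $s$, and put $\bar L_j(t)=t-q_j$. Conditions (E1) and (E2) follow from the definition of $\pi$. Since $s$ is uniform, the discharge rates are at most the loads, and $\mu\{t-\pi<s\le t\}\le P$. ∎

The next lemma concerns a free-flow equilibrium with $K\ge2$. Put

$$m_i=\frac{\mu\{i(a)=i\}}{T}\le c_i,\qquad \gamma=\frac1{10D},\qquad t_0=S+3D.$$

From here on, the indices $i$ and $l$ run over exits with $m_i>0$. Give vehicles bounded positive weights $\varphi(a)$, independent of $s$, and give exits weights $g_i>0$. With $I(t)=\{i:L_i(t)\le t_0\}$, define

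$$\Psi(t)=\int_{\theta>t}\varphi\,e^{-\gamma s}\,d\mu,\qquad G(t)=\sum_{i\in I(t)}m_ig_i\,e^{-\gamma L_i(t)},\qquad W=\sum_im_ig_i .$$

**Lemma 2 (Exponential decay).** *Assume one of the following conditions.*

*(i) $g_ie^{-\gamma d_i(a)}\le\varphi(a)\le e^{\gamma D}g_{i(a)}$ for all $a$ and $i$.*

*(ii) $\varphi(a)=g_{i(a)}$, and $\sum_{i:\,g_i>g_l}m_ig_i\le m_lg_l/9$ for every $l$.*

*Then for $\Delta\ge0$,*

$$\Psi(t_0+\Delta)\le25\,WD\,e^{-\gamma t_0}\,e^{-K\Delta/(15D)}. \tag{4}$$

*Suppose also that $0<\omega\le W$, and that $G(t)\ge\omega e^{-\gamma t_0}$ whenever a positive mass of a given set of vehicles remains. Then this set has left by time*

$$t_0+2D+\frac{15D}{K}\ln\frac{25W}{\omega}. \tag{5}$$

*Proof.* We bound $\Psi$ above by a multiple of $G$, and its rate of decrease below by another.

A vehicle remaining at time $t$ with $i(a)=i$ satisfies $L_i(t)\le s(a)+D$, by (E2). Hence $i\in I(t)$ and $s(a)\ge L_i(t)-D$. Integrating over the uniform reading $s$ gives

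$$\Psi(t)\le\sum_{i\in I(t)}e^{\gamma D}g_i\frac{m_i}{K}\int_{L_i(t)-D}^\infty e^{-\gamma s}\,ds=\frac{e^{2\gamma D}}{K\gamma}\,G(t). \tag{6}$$

The function $\Psi$ is absolutely continuous. We claim that

$$-\Psi'(t)\ge\tfrac78G(t)-We^{-\gamma t}\,\mathbf 1_{\{t\le t_0\}}. \tag{7}$$

Exits with $L_i(t)=t$ belong to $I(t)$ only when $t\le t_0$, and they contribute at most $We^{-\gamma t}$ to $G$. Every other exit in $I(t)$ discharges at rate $c_i\ge m_i$, and its vehicles satisfy $s+d_i\le L_i(t)$. Under (i), each of them has $\varphi e^{-\gamma s}\ge g_ie^{-\gamma L_i(t)}$, and (7) follows.

Under (ii), call exit $i$ *blocked* if some $l\in I(t)$ has $g_l<g_i$ and $L_l(t)\le L_i(t)+D$. Suppose exit $i$ discharges a vehicle $a$ at time $t$, and let $l=i(a)$. Outside the jumps of $L_l$,

$$L_l(t)\le s(a)+D\le\min\{L_i(t)+D,\ t_0\}.$$

So an exit that is not blocked discharges only vehicles with $\varphi\ge g_i$, and the previous estimate applies to it. The blocked exits contribute to $G$ at most

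$$\sum_{l\in I(t)}e^{\gamma D}e^{-\gamma L_l(t)}\sum_{i:\,g_i>g_l}m_ig_i\le\frac{e^{1/10}}9\,G\le\frac G8 .$$

This proves (7).

Put $\lambda=0.7K\gamma$, so that $\lambda\ge1.4\gamma$ and $\lambda\ge K/(15D)$. Inequalities (6) and (7) give

$$\Psi'\le-\lambda\Psi+We^{-\gamma t}\mathbf 1_{\{t\le t_0\}}.$$

Also $\Psi(0)\le e^{\gamma D}W/(K\gamma)\le25WD$. Since $25WD(\lambda-\gamma)\ge W$, the function $25WDe^{-\gamma t}$ is a supersolution on $[0,t_0]$. After $t_0$, $\Psi$ decays at rate at least $\lambda$. This proves (4).

At $\Delta=(15D/K)\ln(25W/\omega)$, inequality (4) gives $\Psi\le\omega De^{-\gamma t_0}$. While the given set has not left, (7) gives $-\Psi'\ge\frac78\omega e^{-\gamma t_0}$. This can last at most $8D/7$, which proves (5). ∎

The loads $m_i$ can differ by arbitrarily large factors. The last lemma compresses these differences to a range that depends only on $k$.

**Lemma 3 (Compressed weights).** *There are weights satisfying (ii) with $m_ig_i\ge1$ for all $i$ and $W\le10^{k-1}$.*

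*Proof.* Order the positive loads as $m_1\ge\dots\ge m_n$, where $n\le k$. Write $b_i=m_ig_i$ and $B_i=\sum_{l\ge i}b_l$. Set $g_n=1/m_n$, and define backwards

$$g_i=\min\{g_{i+1},\ 9B_{i+1}/m_i\}.$$

Then $b_{i+1}\le b_i\le9B_{i+1}$. Hence $b_i\ge1$ and $W=B_1\le10^{n-1}$.

Given $l$, let $h\ge l$ be the first index with $g_h<g_{h+1}$. If there is none, the sum in (ii) is empty. Otherwise it equals $B_{h+1}=b_h/9\le b_l/9$. ∎

*Proof of Proposition 3.* Take a free-flow equilibrium, which exists by Proposition 1.

With $\varphi=g_i=1$, condition (i) holds and $WD=MD/T\le M$. The remaining mass is at most $e^{\gamma S}\Psi$, so (4) gives (a) with $\kappa=1$.

Now use the weights of Lemma 3. While a positive mass remains, $I(t)$ is non-empty and $G\ge e^{-\gamma t_0}$. Since $\ln(25\cdot10^{k-1})\le4k$, the bound (5) gives (b) with $\kappa=1$.

By Lemma 1 and Proposition 2(a), the accumulation in this free-flow equilibrium is at most $\rho_0$. Proposition 2(b) therefore transfers both bounds to the bathtub. ∎

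### 3.3 A Lower Bound for Every Gating Policy

The square root in (2) is unavoidable. The following bound holds even if the authority knows all the data, treats every vehicle individually, and selects the best equilibrium.

**Proposition 4 (Limit of gating).** *For every $V$, $k$ and $0<D\le T/4$, there is an instance with $k$ origins and $k$ exits with the following properties. A coordinated plan clears it by time $T$, on trips of free-flow time $D$. Under every gating policy and in every equilibrium, the fractions $f_j$ of the origins' vehicles that have left by time $H=\frac14\sqrt{kDT}$ satisfy*

$$\sum_{j=1}^kf_j\le\frac k2 .$$

*In particular, at least a fraction $2^{-k-1}$ of all vehicles remains at time $H$.*

*Proof.* Let $c_j=c\,2^{-j}$, and let origin $j$ hold $c_jT/2$ vehicles. Its free-flow time to exit $j+m$ is $D2^{-m}$ for $m\ge0$. Its free-flow time to exits with smaller index exceeds $H$. Thus every origin is closer to the small exits than to the exit that matches its size.

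Choose $c$ so small that $V(M)\ge v_f/2$. If all vehicles start at once and origin $j$ uses exit $j$, they have left by time $2D+T/2\le T$.

Now fix any equilibrium and a time $t\le H$. Let $\ell_j(t)$ be the smaller of $H$ and the essential infimum of $s$ over the vehicles of origin $j$ with $\theta>t$. Put

$$h_0=H,\qquad h_j=\min_{l\le j}\ell_l,\qquad \Delta_j=h_{j-1}-h_j .$$

Then $\Delta_j\ge0$ and $\sum_j\Delta_j\le H$.

Suppose exit $j+m$ discharges a vehicle $a$ of origin $j$ at time $t$. By (E1),

$$s(a)+D2^{-m}\le L_{j+m}(t)\le H.$$

For every $l<j$, condition (E2) and the bound $L_{j+m}(t)\le H$ give

$$L_{j+m}(t)\le\ell_l(t)+D2^{-m-1}.$$

Together these imply $h_{j-1}\ge s(a)+D2^{-m-1}$. Outside the jumps of $\ell_j$ we also have $s(a)\ge\ell_j(t)\ge h_j$. Hence origin $j$ can use exit $j+m$ only when $2^{-m}\le2\Delta_j/D$.

The total capacity of those exits is at most $4c_j\Delta_j/D$. If $r_j(t)$ is the rate at which vehicles of origin $j$ leave, it follows that

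$$\sum_j\frac{r_j(t)}{c_j}\le\frac{4H}{D}.$$

Integration over $[0,H]$ gives $\frac T2\sum_jf_j\le4H^2/D$, that is, $\sum_jf_j\le k/2$. Some origin therefore retains half of its vehicles, and every origin holds at least $2^{-k}M$. ∎

The proof shows that origins can be served simultaneously only if the smaller ones were released earlier. The total head start is at most $H$, so at most about $H/D$ origins can be served at full rate at any moment.

The factor 2 in (2) is also best possible over triangular NFDs. Take critical density $\rho_c$ and jam density $(1+\eta)\rho_c$. Use one origin and two exits of capacity $c=\rho_c/D$, with $d_1=0$ and $d_2=D$. A plan that feeds both exits at rate $c$ keeps $\delta\le\rho_c$ and clears $M=2c(T-D)$ vehicles by time $T$.

Suppose an equilibrium clears by time $H$. Consider the users of exit 2 released in a window of readings $(y-D,y]$, and let $y'$ be the essential supremum of their release readings. Until the reading $y'+D$, some of them are still travelling, so $L_1\le y'$ by (E2). Between the readings $y'$ and $y'+D$, exit 1 therefore discharges at least $cD=\rho_c$ vehicles released by $y'$.

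Both groups are in the network as the odometer moves past $y'$, and motion requires $\delta<(1+\eta)\rho_c$. So each window contains at most $\eta\rho_c$ users of exit 2. This gives

$$2c(T-D)\le cH+\eta\rho_c(H/D+1),$$

and the resulting lower bound on $H/T$ tends to 2 as $\eta$ and $D/T$ tend to zero.

### 3.4 Risk-Weighted Objectives

Repeating the single switch on doubling time scales gives the main result.

**Proposition 5 (Price of origin gating).** *Let $\Lambda=\min\{k,\ p+\ln R\}$.*

*(a) For every coordinated plan, there is a gating policy that has an equilibrium and for which every equilibrium satisfies $\delta\le\rho_0$ and*

$$J(\theta)\le220\,\kappa\sqrt\Lambda\;J(\theta^*).$$

*(b) For every $V$, $k$, $p$ and $R$, there are an instance and a coordinated plan such that every equilibrium of every gating policy satisfies*

$$J(\theta)\ge\tfrac1{60}\sqrt\Lambda\;J(\theta^*).$$

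*(c) For every coordinated plan and every $T_0>0$, a single gating policy achieves*

$$\theta(a)\le108\,\kappa\sqrt k\,\max\{\theta^*(a),T_0\}$$

*for all vehicles simultaneously, in every equilibrium.*

*Proof.* Let $T_m=2^mT_0$ and $K\ge9$. Round $m=0,1,\dots$ lasts $3KT_m$ odometer units, so it ends before the reading $6KT_m$. Its participants are the vehicles with $\theta^*\le T_m$ that have not been released earlier. They are $(T_m,T_m)$-feasible.

Give the participants fresh single-switch readings with $S=KT_m$, counted from the start of the round. Compute a free-flow equilibrium. Withhold the vehicles that would not leave within the round, and release the others. By Proposition 2(b), applied round by round, an equilibrium exists, $\delta\le\rho_0$ throughout, and the network is empty at the end of every round.

If $K=9\sqrt k$, then $K+5+60k/K\le3K$, so nobody is withheld, by Proposition 3(b). Hence $\theta\le6\kappa K\max\{2\theta^*,T_0\}$. This proves (c). For small $T_0$ it also proves (a) when $\Lambda=k$.

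Otherwise take $K=9\sqrt{p+\ln R}$. Proposition 3(a) with $\Delta=KT_m$ shows that each round withholds at most a fraction

$$\varepsilon=25e^{-K^2/15}\le\frac{2^{-p}}{2R}$$

of its participants. Let $m(a)$ be the first round of vehicle $a$, and let $n_l=\mu\{m(a)=l\}$. The mass carried into round $m$ is at most $\sum_{l<m}\varepsilon^{m-l}n_l$. Therefore

$$
\begin{aligned}
\int w\,\theta^p\,d\mu&\le(6\kappa K)^p\Big[\int w\,T_{m(a)}^p\,d\mu+R\sum_ln_lT_l^p\sum_{r\ge1}(2^p\varepsilon)^r\Big]\\
&\le2(6\kappa K)^p\int w\,T_{m(a)}^p\,d\mu .
\end{aligned}
$$

Since $T_{m(a)}\le\max\{2\theta^*(a),T_0\}$ and $24K=216\sqrt\Lambda$, part (a) follows for small $T_0$.

For (b), use Proposition 4 with $T=4$, $D=1$ and $k'\le k$ origins, placing any further exits out of reach. Then $\theta^*\le4$ and $H=\sqrt{k'}/2$. We make two choices of $k'$.

- Take $k'=\min\{k,\lfloor p\rfloor\}$ and $w=1$. A fraction at least $2^{-k'-1}$ remains at time $H$, so $J(\theta)/J(\theta^*)\ge H/16$.
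- Take $k'=\min\{k,1+\lfloor\log_2R\rfloor\}$, and give origin $j$ the weight $2^{j-1}$. All origins have equal weighted mass, so at least half of it remains at time $H$. The ratio is at least $H/8$.

One of the two choices has $k'\ge\Lambda/3$, which proves (b). ∎

Two consequences concern stochastic demand. First, suppose the demand is drawn from finitely many scenarios and is measured at the start. Part (a) then holds in each scenario. The criterion $\mathbb E[J]+\beta\,\mathrm{AVaR}_\alpha[J]$ of [1] is monotone and positively homogeneous, so it satisfies the same approximation bound.

Second, Proposition 2 applies to every subset of the vehicles. A policy designed for the full population therefore keeps its bounds on accumulation and individual exit times under any random pattern of no-shows.

### 3.5 Planar and Convex Evacuation Zones

Now let origins $y(a)$ and exits $p_j$ be points in the plane, with $d_j(a)=|y(a)-p_j|$. Length is measured in free-flow time.

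Convexity does not by itself give a non-decreasing hazard rate, as was claimed in [1]. In $[-\ell,\ell]\times[-1,1]$ with one central exit, the circles of radii 1 and 2 have lengths $2\pi$ and $4\pi/3$ inside the zone. For large $\ell$, the hazard rate therefore falls between these radii. Convexity does limit the growth of area, and that is enough for our purpose.

**Proposition 6 (Planar zones).**

*(a) Suppose the population is $(T,D)$-feasible and is spread over a compact convex zone, with a positive density that varies by at most a factor $\Gamma$. Single-switch gating with $S=2T$ clears the zone, in every equilibrium, by time*

$$\kappa\big(2T+(72+8\ln\Gamma)D\big).$$

*(b) For any planar population, any coordinated plan and any $T_0>0$, there is a gating policy with*

$$\theta(a)\le1176\,\kappa\max\{\theta^*(a),T_0\}$$

*for all vehicles, in every equilibrium.*

*In both cases an equilibrium exists and $\delta\le\rho_0$. Neither bound depends on $k$.*

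*Proof.* As before, it suffices to bound exit times in the free-flow system.

(a) Fix a point $y_0$ in the zone. Let $\mu(r)$ be the mass within distance $r$ of $y_0$, and let $\mu_0=\mu(D)$. Contraction towards $y_0$ maps the zone into itself, so $\mu(r)\le\Gamma(1+r^2/D^2)\mu_0$.

Choose $\varphi(a)=e^{-\gamma|y(a)-y_0|}$ and $g_i=e^{-\gamma|p_i-y_0|}$. The triangle inequality gives condition (i) of Lemma 2, and

$$W\le\frac{e^{\gamma D}}T\int\varphi\,d\mu=\frac{e^{\gamma D}}T\int_0^\infty\gamma e^{-\gamma r}\mu(r)\,dr\le\frac{223\,\Gamma\mu_0}T .$$

Suppose a positive mass from within distance $D$ of $y_0$ remains at time $t$. By (E2), every exit within $2D$ of $y_0$ has $L_i(t)\le S+3D=t_0$. These exits include those assigned in (1) to all origins within $D$ of $y_0$, so their loads $m_i$ sum to at least $\mu_0/T$. Thus $G(t)\ge\omega e^{-\gamma t_0}$ with $\omega=0.8\mu_0/T$.

The time (5) is now at most $2T+5D+7.5D\ln(7000\,\Gamma)\le 2T+(72+8\ln\Gamma)D$. Finitely many such neighborhoods cover the zone.

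(b) Consider first a $(T,T)$-feasible population. Tile the plane by squares of side $T$. Color them periodically with 49 colors, so that distinct squares of one color are at least $6T$ apart. Release one color by single-switch gating with $S=2T$. We claim that it clears by time $6T$.

Suppose that vehicles from a square $Z$ remain at that time. Let $E$ be the set of exits assigned in (1) to the vehicles of $Z$. Their total capacity is at least $\mu(Z)/T$. Each lies within $T$ of $Z$, hence within $2.5T$ of every point of $Z$. By (E2), $L_i(t)\le4.5T$ for $i\in E$ and $t\le6T$.

During $(4.5T,6T]$, these exits therefore run at capacity and discharge at least $1.5\,\mu(Z)$ vehicles. By (E1), all of them come from within $5.5T$ of $Z$, and so from $Z$ itself. This is a contradiction.

Taking the colors in turn clears the population within $294T$. Use this procedure for each doubling round in the proof of Proposition 5. Round $m$ then ends before the reading $588T_m$, which gives the bound. ∎

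For small $T_0$, part (b) bounds the loss by a constant multiple of $\kappa$ for every $p$ and every choice of risk weights. The instances of Proposition 4 therefore have no Euclidean counterpart.

## 4. Application to the Copenhagen Flood Case

The constants above are worst-case values and have not been optimized. For a specific instance, Lemma 1 and Proposition 2 can give much sharper bounds.

We use the data of [1]. Amager is a disk of radius 5.54 km with about 135,450 vehicles, and its bridges have a combined capacity of 80,000 vehicles per hour. The NFD is triangular, with $v_f=65$ km/h and a critical accumulation of about 60,100 vehicles. No plan can clear the island in less than 101.5 minutes, and every bridge is within 10.3 minutes of every origin.

Assigning vehicles to bridges in proportion to capacity satisfies (1) with $T\approx101.6$ minutes. Choose $S=102$ minutes, so that $K>1$. In Lemma 1 some $q_j$ is zero, so $\pi\le10.3$ minutes for every vehicle. The accumulation bound $P$ is then below 13,700 vehicles, well inside the free-flow range.

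By Proposition 2, every equilibrium clears the island within 112.3 minutes. In this model, a single timer is therefore within 11% of the best plan with full control of exits. The conclusion does not depend on where on the island the vehicles start.

## 5. Conclusion

In a bathtub with capacity-limited exits and equilibrium exit choice, the worst-case price of controlling only departures is of order $\sqrt{\min\{k,p+\ln R\}}$, up to the factor $\kappa$. Gating is within a constant factor of full control for unweighted total delay. It can lose much more for clearance time or for strongly uneven risk weights. A single switch attains the best worst-case order for clearance time, and planar geometry removes the dependence on the number of exits.

The analysis assumes that each trip passes one exit queue and that drivers anticipate queues correctly. It does not determine the loss in networks with several bottlenecks in series. Nor does it cover demand that can grow without bound during the evacuation, such as the geometric Brownian motion of [1]. These extensions, and the sharp constant for total delay, are left open here.

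## References

1. A. Hammerl, W.-L. Jin, R. Seshadri, T. K. Rasmussen and O. A. Nielsen. Optimal evacuation control in large urban networks with stochastic demand. arXiv:2508.06797, 2025.
2. C. F. Daganzo. Urban gridlock: Macroscopic modeling and mitigation approaches. *Transportation Research Part B* 41, 2007.
3. W.-L. Jin. Generalized bathtub model of network trip flows. *Transportation Research Part B* 136, 2020.
4. R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems* 49, 2011.
5. R. Cominetti, J. Correa and O. Larré. Dynamic equilibria in fluid queueing networks. *Operations Research* 63, 2015.
6. U. Bhaskar, L. Fleischer and E. Anshelevich. A Stackelberg strategy for routing flow over time. *Games and Economic Behavior* 92, 2015.
7. J. Correa, A. Cristi and T. Oosterwijk. On the price of anarchy for flows over time. *Mathematics of Operations Research* 47, 2022.
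8. L. Sering and M. Skutella. Multi-source multi-sink Nash flows over time. arXiv:1807.01098, 2018.
9. L. Graf and T. Harks. The price of anarchy for instantaneous dynamic equilibria. arXiv:2007.07794, 2020.
10. K. A. Islam, D. Q. Chen, M. Marathe, H. Mortveit, S. Swarup and A. Vullikanti. A scalable game-theoretic approach to urban evacuation routing and scheduling. arXiv:2401.04371, 2024.
11. Y. Bao, E. T. Verhoef and P. Koster. Leaving the tub: The nature and dynamics of hypercongestion in a bathtub model with a restricted downstream exit. Tinbergen Institute Discussion Paper 2020-003/VIII, revised 2021.
12. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.
13. A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100, 2001.
14. R. Cominetti, J. Correa and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research* 70, 2022.
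15. Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms* 18, 1995.
16. L. A. Hall, A. S. Schulz, D. B. Shmoys and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research* 22, 1997.
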